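# Cauchy Projections from a Single Random Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing for $\ell_1^d$ projects the data onto a vector of independent Cauchy variables. The image retrieval system of Indyk and Thaper instead derives all $d$ variables from the multiples of one random residue modulo a large prime. In this paper we determine what this shortcut computes, assuming exact arithmetic and a sufficiently large prime.

The projection measures an explicit arithmetic norm. Uniformly over all dimensions and all vectors, it has the tails of a Cauchy variable scaled by that norm, and it is rarely much smaller than the norm. The worst-case distortion between this norm and $\ell_1^d$ is $(6e^{2\gamma}/\pi^2+o(1))(\ln\ln d)^2$. For wide buckets, and approximation factors above the distortion, the hashing exponent grows by asymptotically this same factor. Renumbering the coordinates reduces the distortion to $1+o(1)$.

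The proof uses the main estimate behind the solution of the Duffin–Schaeffer conjecture. Conversely, even a weak form of our guarantee implies that conjecture.

## 1 Introduction

Cauchy projections are a basic tool for sketching and similarity search in the Manhattan norm [Ind06, DIIM04]. If $a_1,\dots,a_d$ are independent standard Cauchy variables, then $a\cdot v$ is a Cauchy variable of scale $\|v\|_1$. When $d$ is very large, the vector $a$ must be generated from a short seed.

The known rigorous methods use Nisan's generator [Ind06] or $k$-wise independence [KNW10]. Indyk and Thaper [IT03, Section 4.1.3] implemented something simpler. They fix a large prime $p$, store one random number $r$, and set
$$u_n=\frac{nr \bmod p}{p},\qquad a_n=\tan\big(\pi(u_n-1/2)\big).\tag{1}$$
They report good experimental results and give no analysis of (1). The usual analyses do not apply, since $a_1$ determines all the other coordinates. Linear hash functions can also misbehave in related tasks, such as min-wise hashing [PT16]. This leaves two questions:

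- What quantity does $a\cdot v$ estimate?
- Is the resulting hash family locality-sensitive for $\ell_1$, and with what exponent?

We take $p>d$ and $r$ uniform in $\{1,\dots,p-1\}$. Then $a\cdot v=-S_v(r/p)$, where
$$S_v(x)=\sum_{n=1}^d v_n\cot(\pi nx).$$
Stability already fails for $d=2$. The vector $v=(-1,2)$ has length $3$, but $S_v(x)=-\tan\pi x$ is a Cauchy variable of scale $1$ for uniform $x$.

In this paper we show that the quantity being estimated is
$$\|v\|_*=\sum_{q=1}^d\varphi(q)\,\Big|\sum_{n\le d,\ q\mid n}\frac{v_n}{n}\Big|,$$
where $\varphi$ is Euler's function. For uniform $x\in[0,1]$, every $v\neq0$ and every $\lambda\ge1$,
$$\Pr\big[|S_v(x)|>\lambda\|v\|_*\big]=\frac{2}{\pi\lambda}+O(\lambda^{-9/8}),$$
with an absolute implied constant. Moreover, every fixed quantile of $|S_v|$, such as the median, is $\Theta(\|v\|_*)$ (Theorem 1).

The ratio $\|v\|_1/\|v\|_*$ ranges exactly from $1$ to
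$$\kappa(d)=\max_{q\le d}\prod_{\ell\mid q}\frac{\ell+1}{\ell-1}\sim\frac{6e^{2\gamma}}{\pi^2}(\ln\ln d)^2 .$$
Here $\gamma$ is Euler's constant, and products over $\ell$ run over primes. For example, $\kappa(2^{24})=21$. The vectors in [IT03] are sparse, and for $s$-sparse vectors the largest ratio is $\Theta(\min\{\ln s,\ln\ln d\}^2)$ (Theorem 2).

For an approximation factor $c>\kappa(d)$, wide buckets and large $p$, the hashing exponent is therefore close to $\kappa(d)/c$ (Theorem 3). Independent variables give about $1/c$. Replacing $n$ in (1) by $1+nW$, for a suitable fixed $W\le d$, removes this loss as $d\to\infty$.

**Our techniques.** The function $S_v$ is the Hilbert transform of a signed measure on the rationals, and $\|v\|_*$ is the total variation of that measure. The danger is cancellation between nearby poles of opposite signs. We control it by an energy that counts close pairs of poles. A decomposition in the style of Calderón and Zygmund then gives the tails, and subharmonicity of $\ln|S_v|$ gives the lower bound.

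Counting close pairs of fractions with arbitrary weights is the central difficulty of the Duffin–Schaeffer conjecture, proved by Koukoulopoulos and Maynard [KM20]. We use the version of their main estimate due to Hauke, Vazquez Saez and Walker [HVW24]. Our energy bound is a smoothed variant of the overlap and variance estimates of [PV90, ABH23, HVW24], and its proof follows their method. Section 4 shows that an input of this strength is needed.

**Cotangent sums and Hilbert transforms.** The Hilbert transform of a positive atomic measure on the circle is exactly Cauchy distributed. This is a form of a classical identity of Boole, and it covers $v\ge0$. Hashing, however, concerns differences of vectors. For a *fixed* signed measure the tail asymptotics are also classical (see [PSZ10]), but their onset depends on the measure. Limit laws are known for particular cotangent sums [SU08, BFH23]. To our knowledge, two-sided bounds that are uniform over all coefficient vectors are new.

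## 2 The projection

In this section we determine the size of $S_v$ and compare it with $\|v\|_1$. Constants written $C$ or $O(\cdot)$ are absolute unless they carry a subscript. Norms of functions are taken over $[0,1]$.

### 2.1 Poles and masses

Put $m_q=\sum_{n\le d,\ q\mid n}v_n/n$. Give each rational $y$ with reduced denominator $q$ the *mass* $m(y)=m_q$. Let $Y$ be the set of rationals of nonzero mass, and let $Y_0=Y\cap[0,1)$. The identity $\cot\pi nx=\frac1n\sum_{j=0}^{n-1}\cot\pi(x-j/n)$ gives
$$S(x):=S_v(x)=\sum_{y\in Y_0}m(y)\cot\pi(x-y),\qquad \|v\|_*=\sum_{y\in Y_0}|m(y)|.$$
By Möbius inversion, $v_n=n\sum_j\mu(j)m_{nj}$. Thus $\|\cdot\|_*$ is a norm, and every finite sequence $(m_q)$ comes from some $v$.

Let $P_\delta(u)=\delta/(\pi(u^2+\delta^2))$ be the Poisson kernel. For a parameter $\eta>0$, set $\delta_y=\eta|m(y)|$ and $I_y=[y-\delta_y,y+\delta_y]$. Define
$$T_\eta(x)=\sum_{y\in Y}\frac{m(y)}{\pi(x-y)}\mathbf 1_{I_y}(x),\qquad B_\eta(x)=\sum_{y\in Y}|m(y)|P_{\delta_y}(x-y).$$
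So $T_\eta$ keeps only the nearby poles, and $B_\eta$ is a smoothed density of mass.

**Lemma 1** *For every $v$ and $\eta>0$, we have $\|S-T_\eta\|_2\le2\|B_\eta\|_2$.*

**Proof:** Let $G(z)=\sum_{y\in Y_0}m(y)\cot\pi(z-y+i\delta_y)$. This function is $1$-periodic and holomorphic for $\operatorname{Im}z\ge0$. It has a purely imaginary limit as $\operatorname{Im}z\to\infty$. Hence $\int_0^1G^2\le0$, which gives $\|\operatorname{Re}G\|_2\le\|\operatorname{Im}G\|_2$.

Expand $\cot\pi z=\sum_{j\in\mathbb Z}1/(\pi(z-j))$, summed symmetrically. This shows that $|\operatorname{Im}G|\le B_\eta$ on the real line. Since
$$\Big|\frac{\mathbf 1_{|u|>\delta}}{u}-\frac{u}{u^2+\delta^2}\Big|\le\frac{\delta}{u^2+\delta^2},$$
it also shows that $|S-T_\eta-\operatorname{Re}G|\le B_\eta$. The lemma follows. ∎

Until the end of Section 2.3 we normalize $\|v\|_*=1$. Define the *energy*
$$\mathcal E(\eta)=\sum_{y\in Y_0}|m(y)|\,\mathcal E_y,\qquad \mathcal E_y=\sum_{y'\in Y\setminus\{y\}}|m(y')|\,P_{\delta_y+\delta_{y'}}(y-y').$$
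Because $P_\delta*P_{\delta'}=P_{\delta+\delta'}$, we have
$$\int_0^1B_\eta=1,\qquad \int_0^1B_\eta^2=\frac1{2\pi\eta}+\mathcal E(\eta).\tag{2}$$

### 2.2 Close pairs of poles

For positive integers $q,q'$, put $k=qq'/\gcd(q,q')^2$. Let $L_t=\sum_{\ell\mid k,\ \ell\ge t}1/\ell$, summed over primes. We use the following result.

**Fact** ([HVW24, Theorem 1.7], with $\varepsilon=1/4$, $f=g=\varphi$ and $\theta=\psi$) *Let $\psi:\mathbb N\to[0,\infty)$ be finitely supported, and put $\omega(q)=\varphi(q)\psi(q)/q$. Let $t\ge1$ and $u\in\mathbb R$. The sum of $\omega(q)\omega(q')$ over all pairs with $\max\{q'\psi(q),q\psi(q')\}\le\gcd(q,q')$ and $L_t\ge u$ is at most*
$$C\Big(\big(\textstyle\sum_q\omega(q)\big)^2e^{-ut}\Big)^{3/4}.$$

**Lemma 2** *For all $\eta>0$, we have $\mathcal E(\eta)\le C\ln(2+1/\eta)$. Moreover, $\mathcal E(\eta)\le1+o(1)$ as $\eta\to\infty$, uniformly in $d$ and $v$.*

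**Proof:** *Step 1: two fixed denominators.* Count the pairs $y\in[0,1)$, $y'\in\mathbb R$ that have reduced denominators $q,q'$ and satisfy $0<|y-y'|\le\delta$. Write this count as $2\delta\varphi(q)\varphi(q')R(q,q';\delta)$.

Let $M=\operatorname{lcm}(q,q')$. The differences $y-y'$ have the form $h/M$ with $1\le|h|\le\delta M$. By the Chinese remainder theorem, the number of pairs with a given $h$ is $\varphi(q)\varphi(q')/M$ times a product of local factors, one for each prime power $\ell^e$ exactly dividing $M$.

- Suppose $\ell\mid k$. The exponents of $\ell$ in $q,q'$ are $e$ and some $e'<e$. There are $\varphi(\ell^{e'})$ local solutions if $\ell\nmid h$, and none otherwise. The factor is $\frac{\ell}{\ell-1}\mathbf 1_{\ell\nmid h}$.
- Suppose $\ell\nmid k$. There are $\ell^{e-1}(\ell-1)$ local solutions if $\ell\mid h$, and $\ell^{e-1}(\ell-2)$ otherwise. The factor is $1-\theta_\ell+\theta_\ell\,\ell\,\mathbf 1_{\ell\mid h}$, where $\theta_\ell=(\ell-1)^{-2}$.

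Select each prime of the second kind independently with probability $\theta_\ell$, and let $g$ be the product of the selected primes. The factors of the second kind multiply to $\mathbb E[g\mathbf 1_{g\mid h}]$. Summing over $h$ gives
$$R(q,q';\delta)=\mathbb E\,\Psi_k(\delta M/g),\qquad \Psi_k(X)=\frac{k}{\varphi(k)}\cdot\frac{\#\{1\le h\le X:\gcd(h,k)=1\}}{X}.$$
In particular,
$$R(q,q;\delta)\le1.\tag{3}$$

Fix $t\ge2$. Let $\varpi(t)$ be the number of primes below $t$, and let $k_0$ be the product of those that divide $k$. Then $\Psi_k\le e^{2L_t}\Psi_{k_0}$. Mertens' theorem gives $\Psi_{k_0}\le C\ln t$. Inclusion–exclusion gives
$$\Psi_{k_0}(X)\le\min\{2^{\varpi(t)},\,1+4^{\varpi(t)}/X\}\le1+3^{\varpi(t)}/\sqrt X .$$
Since $\mathbb E\sqrt g\le\prod_\ell(1+\theta_\ell\sqrt\ell)\le C$, we obtain
$$R(q,q';\delta)\le e^{2L_t}\min\Big\{C\ln t,\ 1+\frac{C\,3^{\varpi(t)}}{\sqrt{\delta M}}\Big\}.\tag{4}$$

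*Step 2: random denominators.* Draw $q,q'$ independently, each with probabilities $\varphi(q)|m_q|$. Put
$$D=M\max\{|m_q|,|m_{q'}|\},\qquad Z(\eta)=\mathbb E\,R\big(q,q';\eta(|m_q|+|m_{q'}|)\big).$$
For $\tau>0$, the Fact applied to $\psi(q)=q|m_q|/\tau$ gives
$$\Pr[D\le\tau,\ L_t\ge u]\le C\tau^{1/2}e^{-3ut/4}.\tag{5}$$

Fix $A\ge16$. Let $J$ be the least positive integer with $D\le e^J$, and put $L=L_{AJ}$. For $u\ge2/A$, (5) yields
$$\Pr[L\ge u]\le C\sum_{j\ge1}e^{j/2-3Aju/4}\le Ce^{-Au/2}.$$
The last bound also holds trivially for $0\le u<2/A$. Hence $\mathbb E e^{4L}\le1+C/A$.

Since $\varpi(t)=o(t)$, we have $3^{\varpi(AJ)}\le C_A(1+D)^{1/4}$. Taking $t=AJ$ in (4) therefore gives
$$Z(\eta)\le\mathbb E\Big[e^{2L}\min\Big\{C\ln(AJ),\ 1+\frac{C_A(1+D)^{1/4}}{\sqrt{\eta D}}\Big\}\Big].$$

First take $A=16$. If $D\ge\max\{1,\eta^{-2}\}$, the second entry of the minimum is $O(1)$. Otherwise the first is $O(\ln(2+1/\eta))$. Thus $Z(\eta)\le C\ln(2+1/\eta)$ for all $\eta$.

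Next let $\eta\ge1$ and let $A$ be arbitrary. If $D\ge\eta^{-1/2}$, the second entry is $1+O_A(\eta^{-1/4})$. The complementary event has probability $O(\eta^{-1/4})$ by (5), and $J=1$ on it. By Cauchy–Schwarz,
$$Z(\eta)\le1+C/A+O_A(\eta^{-1/8}).$$
So $Z(\eta)\le1+o(1)$ as $\eta\to\infty$, uniformly in $v$.

*Step 3: smoothing.* Let $\nu$ be the probability measure on $(0,\infty)$ with density $4\sigma^2/(\pi(1+\sigma^2)^2)$. Then
$$P_\delta(u)=\int\frac{\mathbf 1_{|u|\le\sigma\delta}}{2\sigma\delta}\,d\nu(\sigma),\qquad\text{and so}\qquad \mathcal E(\eta)=\int Z(\sigma\eta)\,d\nu(\sigma).\tag{6}$$
The function $\ln(2+1/\sigma)$ is $\nu$-integrable, which gives the first claim. For the second, split the integral at $\sigma=\eta^{-1/2}$. The lower part tends to zero, and the upper part is at most $1+o(1)$. ∎

### 2.3 The distribution of the projection

**Theorem 1** *Let $v\in\mathbb R^d$ be nonzero, and let $x$ be uniform in $[0,1]$.*

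*(a) For all $\lambda\ge1$, $\ \Pr[|S_v(x)|>\lambda\|v\|_*]=\frac2{\pi\lambda}+O(\lambda^{-9/8})$.*

*(b) For every $\varepsilon>0$ there is $\alpha>0$, depending only on $\varepsilon$, such that $\Pr[|S_v(x)|\le\alpha\|v\|_*]\le\varepsilon$.*

*Replacing $x$ by $r/p$ changes these probabilities by $O(d^2/p)$.*

**Proof:** (a) We may assume that $\lambda$ is large. Take $\eta=\lambda^{-4/7}$. By Lemma 1, (2) and Lemma 2, we have $\|S-T_\eta\|_2^2=O(1/\eta)$. Chebyshev's inequality gives
$$\Pr[|S-T_\eta|>\lambda^{6/7}]=O(\lambda^{-8/7}).\tag{7}$$

Let $N(x)$ be the number of intervals $I_y$ that contain $x$. Since $\mathbf 1_{I_y}(x)\le2\pi\delta_yP_{\delta_y}(x-y)$,
$$\int_0^1N(N-1)\le(2\pi\eta)^2\mathcal E(\eta)=O(\lambda^{-8/7}\ln\lambda).$$

Let $\lambda'=\lambda\pm\lambda^{6/7}$. The intervals $I'_y=\{x:|x-y|<|m(y)|/(\pi\lambda')\}$ satisfy $I'_y\subset I_y$, and their lengths sum to $2/(\pi\lambda')$ per period. The indicator of $|T_\eta|>\lambda'$ equals $\sum_y\mathbf 1_{I'_y}$ wherever $N\le1$. Elsewhere the two differ by at most $N\le N(N-1)$. Hence
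$$\Pr[|T_\eta|>\lambda']=\frac2{\pi\lambda'}+O(\lambda^{-8/7}\ln\lambda).$$
Since $1/\lambda'=1/\lambda+O(\lambda^{-8/7})$, this and (7) prove (a).

(b) Let $\eta\le1/(2\pi)$ and $\alpha<1$. Call $y\in Y_0$ *good* if $\mathcal E_y<1/(4\pi\eta)$. By Markov's inequality, the other points of $Y_0$ have total absolute mass at most $4\pi\eta\,\mathcal E(\eta)$.

*A good pole dominates just above the real axis.* Fix a good $y$. We claim that for every $y'\ne y$,
$$P_{\delta_y}(y-y')\le2P_{\delta_y+\delta_{y'}}(y-y').$$
This is immediate from the formula for $P_\delta$ if $\delta_{y'}\le\delta_y$, or if $|y-y'|\ge\delta_y+\delta_{y'}$. In the remaining case $y'$ alone would contribute at least $1/(4\pi\eta)$ to $\mathcal E_y$, which is impossible.

Put $z=y+i\delta_y$. Then $\operatorname{Im}S(z)=-\sum_{y'\in Y}m(y')P_{\delta_y}(y-y')$. The term $y'=y$ has absolute value $1/(\pi\eta)$. By the claim, the absolute values of the other terms sum to at most $1/(2\pi\eta)$. Therefore
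$$|S(z)|\ge\frac1{2\pi\eta}\ge1,\qquad\sum_{y'\in Y}|m(y')|P_{\delta_y}(y-y')\le3|S(z)|.\tag{8}$$

*Near a good pole, $S$ is rarely small.* Let $\xi$ be a random real number with density $P_{\delta_y}(\cdot-y)$. Its law is harmonic measure seen from $z$. Write $S=S_+-S_-$, according to the signs of the masses. In the upper half-plane $\operatorname{Im}S_\pm\le0$, so $e^{-itS_\pm}$ is bounded and holomorphic there for $t>0$. Thus
$$\mathbb E\,e^{-itS_\pm(\xi)}=e^{-itS_\pm(z)}.\tag{9}$$
This says that $S_\pm(\xi)$ is Cauchy with center $\operatorname{Re}S_\pm(z)$ and scale $|\operatorname{Im}S_\pm(z)|$. By (8),
$$|S(\xi)/S(z)|\le1+3|X_+|+3|X_-|$$
for two standard Cauchy variables $X_\pm$, possibly dependent. So the positive part of $\ln|S(\xi)/S(z)|$ has expectation $O(1)$.

On the other hand, $S$ is a rational function of $e^{2\pi iz}$ with no poles inside the unit disc. The Poisson–Jensen inequality gives $\mathbb E\ln|S(\xi)/S(z)|\ge0$. Hence the negative part also has expectation $O(1)$. Since $|S(z)|\ge1$,
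$$\Pr[|S(\xi)|\le\alpha]\le C/\ln(1/\alpha).\tag{10}$$

*The poles spread over the whole period.* Let $\Omega=\{x\in[0,1]:|S(x)|\le\alpha\}$ and $K\ge1$. We have $P_{K|m(y)|}\le(K/\eta)P_{\eta|m(y)|}$. Summing (10) over the good poles, and using periodicity, gives
$$\int_\Omega B_K\le\frac{CK}{\eta\ln(1/\alpha)}+4\pi\eta\,\mathcal E(\eta).$$
Also $|\Omega|\le\int_\Omega B_K+\|B_K-1\|_2$. By (2),
$$|\Omega|\le\frac{CK}{\eta\ln(1/\alpha)}+4\pi\eta\,\mathcal E(\eta)+\Big(\frac1{2\pi K}+\mathcal E(K)-1\Big)^{1/2}.$$
By Lemma 2 we can choose $\eta$ small and $K$ large, depending only on $\varepsilon$, so that each of the last two terms is at most $\varepsilon/3$. We then choose $\alpha$ so that the first term is too.

Finally, as a rational function of $e^{2\pi ix}$, $S$ has degree $|Y_0|\le d^2$. So each set $\{|S|>t\}$ consists of $O(d^2)$ intervals per period. This proves the statement about $r/p$. ∎

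The theorem cannot be strengthened to a full Cauchy law. For example, $v=(1,-1)$ gives $S_v=1/\sin2\pi x$, which is never smaller than $1$ in absolute value.

Nor can $\alpha$ be polynomial in $\varepsilon$. As $S_v$ is odd, $d-1$ linear conditions on $v$ make it vanish to order $2d-3$ at $0$. On the circle $|z|=1/(2d)$ we have $|S_v|\le Cd\|v\|_1$. Schwarz's lemma then gives $|S_v(x)|\le Cd\,4^{-d}\|v\|_1$ for $|x|\le1/(4d)$. Together with Theorem 2 below, this forces $\alpha\le e^{-\Omega(1/\varepsilon)}$ as $\varepsilon\to0$.

### 2.4 Distortion

Put $\kappa_q=\prod_{\ell\mid q}\frac{\ell+1}{\ell-1}$, so that $\kappa(d)=\max_{q\le d}\kappa_q$.

**Theorem 2** *(a) Every $v\in\mathbb R^d$ satisfies $\|v\|_*\le\|v\|_1\le\kappa(d)\|v\|_*$, and both bounds are attained. As $d\to\infty$, $\kappa(d)\sim(6e^{2\gamma}/\pi^2)(\ln\ln d)^2$.*

*(b) Let $d\ge16$ and $2\le s\le d$. The largest value of $\|v\|_1/\|v\|_*$ over nonzero vectors with at most $s$ nonzero coordinates is $\Theta(\min\{\ln s,\ln\ln d\}^2)$.*

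**Proof:** (a) The first bound follows from $\sum_{q\mid n}\varphi(q)=n$, with equality for $v\ge0$.

Let $v^{(q)}$ be the vector with $m_q=1/\varphi(q)$ and all other masses zero. Its coordinates are $v^{(q)}_{q/j}=\mu(j)q/(j\varphi(q))$ for $j\mid q$, and zero elsewhere. Hence $\|v^{(q)}\|_*=1$ and $\|v^{(q)}\|_1=\kappa_q$. Every $v$ equals $\sum_q\varphi(q)m_qv^{(q)}$. If $m_q\ne0$, then $q$ divides some $n$ with $v_n\ne0$, and $\kappa_q\le\kappa_n$. Therefore
$$\|v\|_1\le\max\{\kappa_n:v_n\ne0\}\cdot\|v\|_*.\tag{11}$$
This proves the second bound, and some $v^{(q)}$ attains it.

The maximum of $\kappa_q$ occurs at the largest product of initial primes not exceeding $d$. These primes run up to $(1+o(1))\ln d$. Since $\frac{\ell+1}{\ell-1}=(1-\ell^{-2})(1-\ell^{-1})^{-2}$, Mertens' theorem gives the asymptotic formula.

(b) *Upper bound.* By (a), it suffices to prove the bound $O(\ln^2s)$. Let $U_n$ be the uniform probability measure on the subgroup $H_n$ of order $n$ in $\mathbb Q/\mathbb Z$. Then $\|v\|_*$ is the total variation norm of $\sum v_nU_n$.

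Factor each $n$ in the support of $v$ as $n'n''$, where $n'$ contains the primes up to $4s$ and $n''$ contains the larger ones. Then $U_n=U_{n'}\otimes U_{n''}$. By (11), the measures $U_{n'}$ satisfy
$$\Big\|\sum c_{n'}U_{n'}\Big\|\ge\frac{\sum|c_{n'}|}{C\ln^2s}$$
for all real coefficients.

Let $F$ be the set of values of $n''$, so $|F|\le s$. For $f\in F$, remove from $H_f$ every $H_{f'}$ with $f'\in F$ and $f\nmid f'$. Each removal deletes a subgroup of index greater than $4s$, so at least $3/4$ of $H_f$ remains. The remaining sets are pairwise disjoint. Restricting to them gives
$$\Big\|\sum_{f\in F}c_fU_f\Big\|\ge\Big(\frac34-\frac14\Big)\sum_{f\in F}|c_f|.$$
Applying these two inequalities in turn, one in each factor of the product, yields $\|v\|_1\le C\ln^2s\,\|v\|_*$.

*Lower bound.* Let $W$ be the product of the primes up to $z\ge2$. The fundamental lemma of the sieve [IK04, Lemma 6.3] provides an absolute constant $\beta$ and real weights $c_k$, supported on $k\mid W$ with $k\le z^\beta$, such that
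$$\sum_{k\mid j}c_k\ge\mathbf 1_{\gcd(j,W)=1}\ \text{ for all }j,\qquad\sum_k\frac{c_k}k\le\frac32\cdot\frac{\varphi(W)}W.$$
Set $v_{W/k}=c_kW/(k\varphi(W))$. The mass of $v$ at $j/W$ is $\sum_{k\mid j}c_k/\varphi(W)$. These masses dominate those of $v^{(W)}$, and they sum to at most $3/2$. So $\|v\|_*\le3/2$ and $\|v-v^{(W)}\|_*\le1/2$.

By (11), $\|v-v^{(W)}\|_1\le\kappa_W/2$. Hence $\|v\|_1\ge\kappa_W/2=\Omega(\ln^2z)$. Take $z=\min\{s^{1/\beta},\log_4d\}$, so that $v$ is $s$-sparse and $W\le4^z\le d$. If this $z$ is less than $2$, the claim is trivial. ∎

## 3 Locality-Sensitive Hashing

In this section we apply the results to the hash family of [DIIM04], with $a$ generated by (1).

### 3.1 The exponent

A hash function has the form $h(v)=\lfloor(a\cdot v+b)/w\rfloor$, where $w$ is the bucket width and $b$ is uniform in $[0,w]$. Let $p_1$ be the infimum of the collision probability over pairs at $\ell_1$ distance at most $1$. Let $p_2$ be its supremum over pairs at distance at least $c$. The query exponent of the resulting data structure is $\rho=\ln(1/p_1)/\ln(1/p_2)$ [IM98].

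**Theorem 3** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$ and $c_*=c/\kappa(d)>1$. If $w\ge(2c_*)^{C/\varepsilon}$ and $p\ge d^2w$, then*
$$(1-\varepsilon)\frac{\kappa(d)}c\le\rho\le(1+\varepsilon)\frac{\kappa(d)}c.$$
*If instead $c\le\kappa(d)$, then $p_1-p_2\le O(d^2/p)$ for every $w$.*

**Proof:** Two points with difference $v$ are separated with probability
$$\mathbb E\min\{1,|a\cdot v|/w\}=\frac1w\int_0^w\Pr[|a\cdot v|>t]\,dt.$$
This does not decrease when $v$ is scaled up. For $0<\|v\|_*\le w$, Theorem 1(a) shows that it equals
$$\frac{2\|v\|_*}{\pi w}\Big(\ln\frac w{\|v\|_*}+O(1)\Big)+O(d^2/p).$$
By Theorem 2(a), near pairs have $\|v\|_*\le1$, far pairs have $\|v\|_*\ge c_*$, and both values occur. Since $d^2/p\le1/w$,
$$1-p_1=\frac2{\pi w}\big(\ln w+O(1)\big),\qquad1-p_2=\frac{2c_*}{\pi w}\Big(\ln\frac w{c_*}+O(1)\Big).$$
The bounds on $\rho$ follow from the choice of $w$.

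Now let $c\le\kappa(d)=\kappa_q$. The vector $(1,0,\dots,0)$ is near, and $v^{(q)}$ is far. Both have nonnegative masses that sum to $1$. Identity (9) holds at every point $z$ of the upper half-plane. Letting $\operatorname{Im}z\to\infty$ shows that both projections are standard Cauchy for uniform $x$. Their collision probabilities therefore differ by $O(d^2/p)$. ∎

### 3.2 Renumbering the coordinates

By (11), the loss comes from indices with many small prime factors. Such indices are easy to avoid.

**Corollary 1** *Let $d\ge16$, and let $W$ be the product of the primes up to $\log_4d$. Replace $n$ in (1) by $1+nW$. Then the distortion is $1+O(1/\ln\ln d)$. For fixed $c>1$ and $0<\varepsilon<1$, with $w\ge(2c)^{C/\varepsilon}$, $p\ge(d^2+1)^2w$ and $d$ sufficiently large, the exponent satisfies*
$$\rho\le\frac{1+\varepsilon+O(1/\ln\ln d)}c.$$

**Proof:** The new indices are at most $d^2+1$, and all their prime factors exceed $\log_4d$. So each has $O(\ln d/\ln\ln d)$ prime factors, and $\kappa_{1+nW}=1+O(1/\ln\ln d)$. Use this in (11), and repeat the proof of Theorem 3 on vectors supported on the new indices. ∎

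## 4 The Duffin–Schaeffer conjecture

In this section we explain why the analysis needs a deep arithmetic input. The conjecture concerns functions $\psi\ge0$ with $\sum_q\varphi(q)\psi(q)/q=\infty$. It asserts that for almost every $x$, infinitely many reduced fractions $j/q$ satisfy $|x-j/q|\le\psi(q)/q$. It was posed in 1941 and was still open when [IT03] appeared.

The proof below uses neither the Fact nor any of its consequences.

**Proposition 1** *Suppose there is $\alpha>0$ such that $\Pr[|S_v(x)|\ge\alpha\|v\|_*]\ge\alpha$ for uniform $x$, all $d$ and all $v$. Then the Duffin–Schaeffer conjecture follows.*

**Proof:** Put $K=16/\alpha^3$ and fix $Q$. By divergence, we can choose finitely many numbers $m_q>0$, all with $q\ge Q$, such that
$$Km_q\le\psi(q)/q,\qquad\varphi(q)m_q\le1/K,\qquad\sum_q\varphi(q)m_q=1.$$
Let $S^q,T^q,B^q$ be the parts of $S,T_K,B_K$ that come from denominator $q$. The computation (2), the formula for $P_\delta$ in (6) and the elementary bound (3) give
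$$\|B^q\|_2^2\le\frac{\varphi(q)m_q}{2\pi K}+(\varphi(q)m_q)^2\le\frac{2\varphi(q)m_q}K.$$
By Lemma 1, $\sum_q\|S^q-T^q\|_2^2\le8/K$. Averaging over random signs, we can change the signs of the $m_q$ so that $\|S-T_K\|_2^2\le8/K$. Then $\Pr[|S-T_K|\ge\alpha]\le\alpha/2$.

The corresponding vector has $\|v\|_*=1$, so by hypothesis $T_K\ne0$ on a set of measure at least $\alpha/2$. Each point of this set lies within $\psi(q)/q$ of a reduced fraction with denominator $q\ge Q$. Letting $Q\to\infty$, the set of points with infinitely many such approximations has measure at least $\alpha/2$. By Gallagher's theorem [Gal61] its measure is $0$ or $1$, so it is $1$. ∎

## 5 Conclusions

We have shown that the one-number generator of Indyk and Thaper has Cauchy tails with respect to an arithmetic norm, and we have found the exact distortion between that norm and $\ell_1$. The results are worst-case over $\mathbb R^d$. They do not account for the table lookup used for the tangent in [IT03], and Theorem 3 does not give the exponent for narrow buckets.

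Two questions remain open. The first is the best dependence of $\alpha$ on $\varepsilon$ in Theorem 1(b), where we know that $\alpha$ must be exponentially small. The second is whether similar guarantees hold for primes $p$ much smaller than $d^2$.
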